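\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\enc}{enc}

\title{Branch-and-Bound versus All Linear and Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
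Cornu\'ejols and Dubey showed that branch-and-bound can be much stronger than the Sherali--Adams hierarchy. We show that it can be much stronger than every linear or semidefinite relaxation. We construct a polynomial-size formulation with $n$ binary variables on which branch-and-bound optimizes every linear function of these variables with at most $2n+1$ nodes, whatever the branching and node selection rules. Yet every linear or semidefinite relaxation of its integer hull of size at most $2^{n^\delta}$ has integrality gap at least $2^{n^\delta}$, for a constant $\delta>0$. In particular, while lift-and-project dominates all trees of bounded height, no compact relaxation dominates all trees of linear size.
\end{abstract}

\section{Introduction}

An integer program can be attacked by enumeration or by strengthening its convex relaxation. The power of the second approach is measured by the theory of extended formulations. In this paper, we ask whether that theory also accounts for the successes of the first.

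Let $P\subseteq[0,1]^n$ be a polytope, let $P_I:=\conv(P\cap\{0,1\}^n)$, and consider the problems $\max\{cx: x\in P\cap\{0,1\}^n\}$ for $c\in\R^n$. An \emph{extended formulation} of a set describes it as the projection of a polyhedron, and is \emph{compact} if it has polynomially many inequalities. Lift-and-project hierarchies produce extended formulations, or their semidefinite analogues, of sets between $P_I$ and $P$.

Cornu\'ejols and Dubey \cite{CD} compared these hierarchies with branch-and-bound (BB). They associate with a tree $\T$ the convex hull $\T(P)$ of the subproblems at its leaves. They give instances where a polynomial-size ``skewed'' tree has $\T(P)=P_I$, while Sherali--Adams needs exponential size. They also prove that $k$ rounds of lift-and-project dominate all trees of height $k$ simultaneously. In their instances one tree serves all objectives, so $P_I$ has a compact extended formulation by a theorem of Balas \cite{Balas}. Thus BB beats a particular hierarchy there, but it does not beat linear programming. A solver, however, builds a new tree for each objective, and this can make a large difference.

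\begin{example}\label{ex:parity}
Let $P$ be the set of points of $[0,1]^n$ at $\ell_1$-distance at least $\frac12$ from every $0/1$ point with an odd number of ones. If $\T(P)=P_I$, then every odd point needs its own leaf, since otherwise the midpoint of an edge of the cube survives. So $\T$ has at least $2^{n-1}$ leaves.

For a given objective, let $v$ be an optimal vertex of the cube. If $v$ is odd, branch on the variables one after the other, always continuing on the side that contains $v$. On the other side, a neighbor of $v$ is optimal and feasible. So $2n+1$ nodes suffice for each objective.
\end{example}

The integer hull in this example is the parity polytope, which still has a compact extended formulation \cite{Yan}. One may suspect that this always happens, and that some better hierarchy dominates all small trees as lift-and-project dominates all short ones.

We show that this is false, even for semidefinite relaxations and even approximately. Our main result, Theorem~\ref{thm:main}, gives an explicit polytope $P\subseteq[0,1]^n$ with a compact extended formulation on which the BB algorithm uses at most $2n+1$ nodes \emph{for every objective}. On the other hand, for every relaxation of $P_I$ with a semidefinite formulation of size at most $2^{n^\delta}$, there is a distance function whose minimum is $1$ over $P_I$ and at most $2^{-n^\delta}$ over the relaxation.

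We note that the opposite separation is known: lot-sizing has compact extended formulations, but needs exponential trees on its standard formulation \cite{DS}. Also, lift-and-project cuts that are chosen \emph{after} the objective can simulate BB \cite{BCDJ}. The difficulty in our result lies in making every objective easy. The inequalities behind the lower bound of \cite{FMPTW} for the correlation polytope have linear-size trees, but optimization over that polytope is NP-hard. Tractable problems without small formulations are known, namely matching \cite{Rot,OpenAI} and certain explicit matroids \cite{PP}. We know of no compact formulation of these on which BB is always efficient. Our lower bound follows the approach of Lee, Raghavendra and Steurer \cite{LRS}, who derive bounds on semidefinite size from bounds on sum-of-squares degree. Exponential bounds were recently obtained along these lines in \cite{OpenAI,KL}, and from bounded independence in \cite{PP}. We indicate below which ideas we share with these works.

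In Section~\ref{sec:ef}, we define the BB algorithm and semidefinite formulations, and prove a technical lemma on matrix square roots.

In Section~\ref{sec:faces}, we extend Example~\ref{ex:parity} from forbidden vertices to forbidden faces. If the faces are pairwise far apart, BB always uses at most $2n+1$ nodes. If they are also recognized by a small circuit, $P$ has a compact formulation.

In Section~\ref{sec:sos}, we give a system of clauses that is refuted by simple propagation, but looks almost satisfiable to low-degree sums of squares.

In Section~\ref{sec:construction}, we turn this system into a family of faces that meets both conditions of Section~\ref{sec:faces}.

In Section~\ref{sec:main}, we prove that no small relaxation stays away from all of these faces, and deduce the main result.

\section{Trees and Formulations}\label{sec:ef}

We first fix the two models being compared. We then prove the lemma on which the lower bound rests. Throughout, $\PSD^r$ is the cone of real positive semidefinite $r\times r$ matrices and $\|\cdot\|$ is the Frobenius norm.

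\subsection{Branch-and-Bound}

As in \cite{CD}, a \emph{BB tree} $\T$ is a binary tree whose internal nodes are labeled by disjunctions $x_j=0\vee x_j=1$. The \emph{atom} of a node is the set of points of $P$ that satisfy the constraints on the path to it. We write $\T(P)$ for the convex hull of the atoms of the leaves. Our upper bound holds for every tree that the usual algorithm can generate.

\begin{definition}
Given $P$ and $c$, the \emph{BB algorithm} starts with the root. It repeatedly selects an unprocessed node and computes the lexicographically largest maximizer of $cx$ over its atom. The node remains a leaf if the atom is empty, if the maximizer is integral, or if the node is pruned by bound. Otherwise, the algorithm branches on a variable $x_j$ that is fractional in the maximizer. The rules for selecting nodes and variables are arbitrary, and pruning by bound is optional.
\end{definition}

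\subsection{Semidefinite Formulations}

A convex set $Q\subseteq\R^n$ has a \emph{semidefinite formulation of size $r$} if
$$Q=\{x: \exists w \text{ with } (x,w)\in\mathcal A,\ L(x,w)\in\PSD^r\}$$
for an affine space $\mathcal A$ and an affine map $L$. An extended formulation with $r$ inequalities is the case of diagonal $L$.

\begin{lemma}\label{lem:factor}
Let $Q$ have a semidefinite formulation of size less than $r$, let $X\subseteq Q$ be finite and nonempty, and let $\mathcal L$ be a finite set of affine functions that are nonnegative on $Q$. Then there are $A_\ell,B_x\in\PSD^r$ such that, for all $\ell\in\mathcal L$ and $x\in X$,
$$\ell(x)=\tr(A_\ell B_x),\qquad \tr A_\ell\le\max_{X}\ell,\qquad \tr B_x\le r.$$
\end{lemma}
\begin{proof}
Without the trace bounds, this is the standard factorization theorem \cite{GPT,BPZ}; see also Theorem 2.4 of \cite{PP}. The bounds follow by rescaling, in the spirit of \cite{BDP}. Restrict all matrices to the span of the ranges of the $B_x$, and let $\bar B$ be a convex combination of the $B_x$ of maximum determinant. Optimality gives $\tr(\bar B^{-1}(B_x-\bar B))\le0$ for every $x$. Replace $B_x$ by $\bar B^{-1/2}B_x\bar B^{-1/2}$ and $A_\ell$ by $\bar B^{1/2}A_\ell\bar B^{1/2}$, and pad with zeros. Then $\tr B_x\le r$, and $\tr A_\ell$ is a convex combination of the values $\ell(x)$.
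\end{proof}

\subsection{Square Roots of Conditional Expectations}

Let $Y=(Y_1,\dots,Y_M)$ be uniformly distributed, where each \emph{block} $Y_i$ is a string of bits. Let $u=(u_1,\dots,u_M)$ be a point of the same space. We consider two kinds of \emph{statements} about $Y$. The \emph{star} $\star_i$ says that $Y_i=u_i$. An \emph{assignment} says that one given bit of one block has a given value. A \emph{condition} is a set of statements that does not assign two values to a bit, and that contains no assignment in block $i$ if it contains $\star_i$. Note that a star contributes only $1$ to the cardinality of a condition.

The next lemma factors all the conditional expectations of a positive semidefinite function at once. Its proof treats one coordinate at a time and tracks the squared Frobenius norm of a weighted Gram matrix. This potential appears in the Fourier smoothing theorem of \cite{OpenAI}, where the factors depend on independent random choices made at each coordinate. We need a single family of factors for all conditions, including those that reveal whole blocks.

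\begin{lemma}\label{lem:roots}
Let $B$ be any function of $Y$ with values in $\PSD^r$, and let $\gamma=\frac1{16}$. For each $u$ there are matrices $U_\rho$, indexed by the conditions, with $r$ rows and a common number of columns, such that
\begin{gather}
\Big(\sum_{\rho\subseteq\sigma}U_\rho\Big)\Big(\sum_{\rho\subseteq\sigma}U_\rho\Big)^{\top}=\E[B\mid\sigma]\quad\text{for every condition }\sigma,\label{eq:root}\\
\E_u\Big\|\sum_\rho\gamma^{|\rho|}U_\rho^\top U_\rho\Big\|^2\le\E\|B\|^2\quad\text{for uniformly random }u.\label{eq:potential}
\end{gather}
\end{lemma}

\begin{proof}
We begin with an inequality for two matrices.

\begin{claim}\label{cl:two}
If $X,Z\in\PSD^r$ and $H=Z^{1/2}-X^{1/2}$, then $\|X+\frac14H^2\|^2\le\|X\|^2+\|Z-X\|^2$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:two}]
Let $S=Z^{1/2}+X^{1/2}$, so that $Z-X=\frac12(SH+HS)$. Then
$$\|Z-X\|^2=\tfrac12\tr(S^2H^2)+\tfrac12\|S^{1/2}HS^{1/2}\|^2\ge\tfrac12\tr(S^2H^2).$$
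In an orthonormal eigenbasis of $H$ we have $(Z-X)_{ii}=S_{ii}H_{ii}$, and $S_{ii}\ge|H_{ii}|$ because $S\pm H\succeq0$. Hence $\tr H^4\le\|Z-X\|^2$. Since $X\preceq X+Z=\frac12(S^2+H^2)$, we get $\tr(XH^2)\le\frac32\|Z-X\|^2$. Therefore
$\|X+\frac14H^2\|^2\le\|X\|^2+(\frac34+\frac1{16})\|Z-X\|^2$.
\end{proof}

\emph{One bit.} Suppose that $Y$ is a single bit and that stars are not allowed. Put $X=\E B$ and $U_\emptyset=X^{1/2}$. For the assignment $Y=\beta$, put $U_\beta=B(\beta)^{1/2}-X^{1/2}$. Then \eqref{eq:root} holds. For $\gamma=\frac18$, the matrix in \eqref{eq:potential} is the average over $\beta$ of $X+\frac14U_\beta^2$. By convexity and Claim~\ref{cl:two}, its squared norm is at most $\|X\|^2+\E\|B-X\|^2=\E\|B\|^2$.

\emph{Products.} Suppose that the conclusion holds on two spaces, with the same $\gamma$, for all $r$ and $B$. We show that it holds on their product, where a condition is a pair of conditions. Write $B=B(Y',Y'')$ and $u=(u',u'')$. For each $Y''$, apply the conclusion to $B(\cdot,Y'')$ to obtain matrices $U_\rho(Y'')$. Stack the matrices $\gamma^{|\rho|/2}U_\rho(Y'')$ vertically into $S(Y'')$, and put $\hat B=SS^\top$. Since $\|SS^\top\|=\|S^\top S\|$, we have $\E_{u'}\E_{Y''}\|\hat B\|^2\le\E\|B\|^2$.

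For each $u'$, apply the conclusion on the second space to $\hat B$, obtaining matrices $\hat U_\tau$. Define $U_{\rho,\tau}$ by letting $\gamma^{|\rho|/2}U_{\rho,\tau}$ be the rows of $\hat U_\tau$ that correspond to $\rho$. Then
$$\sum_{\rho,\tau}\gamma^{|\rho|+|\tau|}U_{\rho,\tau}^\top U_{\rho,\tau}=\sum_\tau\gamma^{|\tau|}\hat U_\tau^\top\hat U_\tau,$$
which gives \eqref{eq:potential}. For a condition $(\sigma',\sigma'')$, let $L$ be the row of $r\times r$ matrices whose $\rho$-th entry is $\gamma^{-|\rho|/2}I$ if $\rho\subseteq\sigma'$, and $0$ otherwise. The sum of the $U_{\rho,\tau}$ over $\rho\subseteq\sigma'$ and $\tau\subseteq\sigma''$ is $L\sum_{\tau\subseteq\sigma''}\hat U_\tau$. Its product with its transpose is $\E[(LS)(LS)^\top\mid\sigma'']=\E[B\mid\sigma',\sigma'']$, which gives \eqref{eq:root}.

\emph{One block.} Let $M=1$. The previous two steps give matrices $U_\rho$ for all conditions without a star, such that $\Gamma_1=\sum_\rho8^{-|\rho|}U_\rho^\top U_\rho$ satisfies $\|\Gamma_1\|^2\le\E\|B\|^2$. Let $X=\E B=U_\emptyset U_\emptyset^\top$. After adding zero columns if necessary, write $U_\emptyset=X^{1/2}O$ with $OO^\top=I$. Put $H=B(u)^{1/2}-X^{1/2}$ and $U_\star=HO$. Then \eqref{eq:root} also holds for the star. By Claim~\ref{cl:two}, the matrix
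$$\Gamma_2=U_\emptyset^\top U_\emptyset+\tfrac14U_\star^\top U_\star=O^\top(X+\tfrac14H^2)O$$
satisfies $\E_u\|\Gamma_2\|^2\le\E\|B\|^2$. For $\gamma=\frac1{16}$, the matrix in \eqref{eq:potential} lies between $0$ and $\frac12(\Gamma_1+\Gamma_2)$ in the semidefinite order. This proves \eqref{eq:potential} for one block. The product step now gives the lemma for every $M$.
\end{proof}

\section{No-Good Constraints for Faces}\label{sec:faces}

In this section, we describe polytopes on which BB is fast for every objective. They generalize those of Section 4 of \cite{CD}, where individual vertices of the cube are forbidden; see also \cite{AADK}.

For a nonempty proper face $F$ of $[0,1]^n$, let $J^0_F$ and $J^1_F$ be the sets of coordinates fixed to $0$ and to $1$, and let $J_F=J_F^0\cup J_F^1$. On the cube, the $\ell_1$-distance to $F$ is the affine function
$$\Delta_F(x)=\sum_{j\in J_F^0}x_j+\sum_{j\in J_F^1}(1-x_j).$$

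\begin{definition}
A family $\F$ of nonempty proper faces is \emph{separated} if any two of its members fix at least two coordinates to opposite values. For $0<\epsilon\le1$, let
$$P^\epsilon(\F)=\{x\in[0,1]^n:\Delta_F(x)\ge\epsilon\ \ \forall F\in\F\}.$$
A $0/1$ point is \emph{feasible} if it lies in no member of $\F$.
\end{definition}

We write $v^j$ for the $0/1$ point $v$ with coordinate $j$ flipped. If $v$ is a vertex of the cube that maximizes $cx$, then
\begin{equation}\label{eq:loss}
cx=cv-\sum_j|c_j|\,|x_j-v_j|\qquad\text{for all }x\in[0,1]^n.
\end{equation}

\begin{lemma}\label{lem:vertices}
Let $\F$ be separated. Then $P^\epsilon(\F)$ is the convex hull of the feasible points and of the points
\begin{equation}\label{eq:frac}
(1-\epsilon)v+\epsilon v^j,\qquad F\in\F,\quad v\in F\cap\{0,1\}^n,\quad j\in J_F.
\end{equation}
Each such $v^j$ is feasible. The integer hull of $P^\epsilon(\F)$ is $P^1(\F)$, and each $\Delta_F$, $F\in\F$, has minimum $1$ over it.
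\end{lemma}
\begin{proof}
For distinct $F,F'\in\F$ we have $\Delta_F+\Delta_{F'}\ge2$ on the cube. The point \eqref{eq:frac} has $\Delta_F=\epsilon\le1$, so it belongs to $P^\epsilon(\F)$. Now take any $c$ and an optimal vertex $v$ of the cube. If $v$ is feasible, it is optimal over $P^\epsilon(\F)$. Otherwise $v\in F$ for some $F\in\F$. By \eqref{eq:loss}, $cx\le cv-\epsilon\min_{j\in J_F}|c_j|$ on $P^\epsilon(\F)$, and a point \eqref{eq:frac} attains this value. This proves the first assertion. The others follow by taking $\epsilon=1$.
\end{proof}

\begin{theorem}\label{thm:bb}
Let $\F$ be separated and $0<\epsilon<1$. For every $c\in\R^n$, every run of the BB algorithm on $P^\epsilon(\F)$ creates at most $2n+1$ nodes.
\end{theorem}
\begin{proof}
Pruning by bound only removes nodes, so we ignore it. For small $\theta>0$, the lexicographically largest maximizer of $c$ over each of the finitely many possible nonempty atoms is the unique maximizer of $c+(\theta,\theta^2,\dots,\theta^n)$. We may therefore assume that all maximizers are unique.

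Let $v$ be an optimal vertex of the cube. If $v$ is feasible, the root is a leaf. Otherwise, let $v\in F\in\F$. Consider a node whose branching constraints are $x_i=v_i$ for $i\in I$, where $I\subseteq J_F$. The root is such a node. If $I=J_F$, the atom is empty. If not, let $j\in J_F\setminus I$ minimize $|c_j|$. By \eqref{eq:loss} and Lemma~\ref{lem:vertices}, the maximizer over the atom is $(1-\epsilon)v+\epsilon v^j$. Only $x_j$ is fractional, so the algorithm must branch on it. In the child $x_j=1-v_j$, the feasible point $v^j$ is the maximizer by \eqref{eq:loss}, so this child is a leaf. The other child has the same form as its parent, with $I\cup\{j\}$ in place of $I$. Hence there are at most $n$ internal nodes.
\end{proof}

After complementing variables so that $v=0$, this tree is an initial part of a skewed $1$-tree of \cite{CD}.

The family $\F$ may be exponentially large, so we need a criterion for $P^\epsilon(\F)$ to have a compact formulation. By a \emph{circuit} we mean an acyclic network of AND and OR gates with two inputs each, fed by the literals $x_j$ and $\neg x_j$. Any Boolean circuit can be put in this form with a constant factor increase in size.

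\begin{definition}
A circuit \emph{accepts} a face $F$ if it outputs $1$ when the literals that are identically true on $F$ are set to $1$ and all other literals are set to $0$. It \emph{recognizes} $\F$ if it accepts every $F\in\F$ and accepts no feasible point.
\end{definition}

This is the evaluation rule used for hazard-free circuits \cite{IKLLMS}. The first step of the next proof, which turns a circuit into a linear program with an exponentially small margin, is known \cite{Hru,OP}. The second step recovers $P^\epsilon(\F)$ exactly.

\begin{theorem}\label{thm:compact}
Let $\F$ be separated and recognized by a circuit with $S\ge1$ gates, and let $\epsilon=2^{-S}$. Then $P^\epsilon(\F)$ has an extended formulation with $O(n(n+S))$ variables and constraints, computable from the circuit in polynomial time.
\end{theorem}
\begin{proof}
Introduce a variable $w_g\in[0,1]$ for each gate $g$. For the literals, write $w_{x_j}=1-x_j$ and $w_{\neg x_j}=x_j$. Let $R\subseteq[0,1]^{n+S}$ be defined by
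\begin{equation}\label{eq:R}
w_g\le w_{g'}+w_{g''}\ \text{ if }g=g'\wedge g'',\qquad w_g\le w_{g'},\ w_g\le w_{g''}\ \text{ if }g=g'\vee g'',\qquad w_{\rm output}\ge1.
\end{equation}
A feasible point extends to an integral point of $R$, by letting $w_g$ be $1$ minus the value of $g$. Conversely, let $(x,w)\in R$ and $F\in\F$. By induction, every gate of depth $h$ that evaluates to $1$ on $F$ has $w_g\le2^h\Delta_F(x)$. The output is such a gate, so $\Delta_F(x)\ge\epsilon$. Thus $R$ projects into $P^\epsilon(\F)$.

Define $R_j$ like $R$, but replace both $w_{x_j}$ and $w_{\neg x_j}$ by the constant $1$, and add $\epsilon\le x_j\le1-\epsilon$. If $j\notin J_F$, the same induction shows that $\Delta_F\ge\epsilon$ on $R_j$. If $j\in J_F$, this follows from the bounds on $x_j$. So $R_j$ also projects into $P^\epsilon(\F)$.

Consider a point \eqref{eq:frac}. The circuit does not accept the feasible point $v^j$. By monotonicity, it does not accept the edge between $v$ and $v^j$. Letting $w_g$ be $1$ minus the value of $g$ on this edge extends the point \eqref{eq:frac} to a point of $R_j$. By Lemma~\ref{lem:vertices}, $P^\epsilon(\F)$ is therefore the projection of $\conv(R\cup R_1\cup\dots\cup R_n)$. Balas's formulation \cite{Balas} of this convex hull has size linear in the total size of the $n+1$ systems.
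\end{proof}

\section{Limits of Sums of Squares}\label{sec:sos}

In this section, we construct the system of clauses that underlies the lower bound. Let $G$ be a directed acyclic graph with vertex set $V$ and a root $o$, in which each vertex $v$ has a set $N(v)$ of at most two out-neighbors. For $y\in\{0,1\}^V$, define
\begin{equation}\label{eq:viol}
\viol(y)=(1-y_o)+\sum_{v\in V}y_v\prod_{v'\in N(v)}(1-y_{v'}).
\end{equation}
This counts the violations of the following requirements: the root has value $1$, and every vertex of value $1$ has an out-neighbor of value $1$. Since $G$ is acyclic, $\viol(y)\ge1$ for all $y$.

G\"o\"os et al.\ \cite{GHJ} showed that low-degree Sherali--Adams needs exponentially large coefficients to refute a system of this kind. Their argument repeatedly hides a path among other paths and then merges them. We use the same idea to prove the statement that we need for sums of squares. The interpolation nodes below are a variant of those in \v{S}palek's dual polynomial for OR \cite{Spa}.

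\begin{theorem}\label{thm:sos}
For every $d\ge1$ one can construct, in time polynomial in $d$, such a graph $G$ with $O(d^6)$ vertices and the following property. There is a linear functional $\pE$ on the real functions on $\{0,1\}^V$ with
$$\pE[1]=1,\qquad \pE[f^2]\ge0\ \text{ whenever }\deg f\le d,\qquad \pE[\viol]\le32d^2\,2^{-d}.$$
\end{theorem}

\begin{proof}
Let $D=2d$ and $W=8D^2$. A \emph{stage} consists of $2D+1$ layers of $W$ nodes each. A \emph{configuration} is a nonempty set of disjoint paths, each visiting one node of every layer in order, with one of the paths \emph{marked}. We describe it by $0/1$ variables: $a_p$ says that node $p$ lies on a path, $a_{pp'}$ says that $p'$ follows $p$ on a path, and $e_p$ says that the marked path starts at $p$. A polynomial is \emph{unmarked} if it contains no variable $e_p$. A monomial is \emph{final} if it contains $a_p$ for some $p$ in the last layer. For a signed measure $\mu$, we write $\mu(g)$ for the integral of $g$.

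\begin{claim}\label{cl:stage}
There are nonnegative measures $\lambda,\nu$ on configurations, with $\nu(1)\le\frac12$, such that $\mu=\lambda-\nu$ satisfies $\mu(1)=1$, and $\mu(g)=0$ for every nonconstant monomial $g$ of degree at most $D$ that is unmarked or final.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:stage}]
For $h\in[W]$, choose independently for each layer a uniformly random injection of $[h]$ into it. This gives $h$ numbered paths, and we mark path $1$. Call the resulting distribution $\pi_h$. For a monomial $g$ of degree at most $D$, we show that $\pi_h(g)$ is a polynomial in $h$ of degree at most $D$.

The nodes and edges mentioned by $g$ form a graph. We may assume that its components are subpaths and that $g$ marks at most one node, since otherwise $\pi_h(g)=0$ for all $h$. Label the components with numbers in $[h]$ so that components sharing a layer get different labels, and the marked component, if any, gets label $1$. Each labeling is realized with the same probability, which does not depend on $h$. These events are disjoint and their union is the event $g=1$.

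To count the labelings, order the components by their first layer, with the marked one first. Let $c_i$ be the number of earlier components that meet the first layer of component $i$. These are exactly the earlier components that share a layer with it, and they have distinct labels. So the number of labelings is $\prod_i(h-c_i)$, taken over the at most $D$ unmarked components.

This polynomial vanishes at $h=0$ if $g$ is nonconstant and unmarked, because $c_1=0$. It also vanishes at $h=0$ if $g$ is final. Indeed, $g$ touches at most $2D$ layers, so it misses a layer other than the last. The first component that starts after this layer is unmarked and has $c_i=0$.

Let $h_0=1$ and $h_j=8j^2$ for $j\in[D]$. Let $\theta_0,\dots,\theta_D$ be the Lagrange coefficients that express the value at $0$ of a polynomial of degree at most $D$ through its values at $h_0,\dots,h_D$. Then $\mu=\sum_j\theta_j\pi_{h_j}$ has the required integrals. We have $\theta_0>0$, and for $j\ge1$,
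$$|\theta_j|=\frac1{8j^2-1}\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac1{8j^2-1}\cdot\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{7j^2}.$$
These bounds sum to less than $\frac12$. Take $\lambda=\sum_{\theta_j>0}\theta_j\pi_{h_j}$ and $\nu=\sum_{\theta_j<0}|\theta_j|\pi_{h_j}$.
\end{proof}

By the claim, $\mu$ maps an unmarked polynomial $g$ of degree at most $D$ to its constant term $g(0)$. For unmarked $g$ of degree at most $d$, we get $g(0)^2=\mu(g^2)\le\lambda(g^2)$. By the Riesz representation theorem in $L^2(\lambda)$, there is a function $\phi$ on configurations with
\begin{equation}\label{eq:phi}
\lambda(\phi^2)\le1,\qquad\lambda(\phi g)=g(0)\quad\text{for all unmarked $g$ of degree at most }d.
\end{equation}

Now take $t$ stages, each with its own variables. Define the signed measures
$$\Lambda_t=\sum_{j=0}^t\nu^{\otimes j}\otimes\mu^{\otimes(t-j)},\qquad \Lambda_t'=\Lambda_t-\nu^{\otimes t}.$$
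Every term of $\Lambda'_t$ has $\mu$ as its last factor, and
$$\Lambda_1=\lambda,\qquad\Lambda_{t+1}=\Lambda'_t\otimes\mu+\nu^{\otimes t}\otimes\lambda.$$
Let $\mathcal P_t$ be the span of the monomials that have degree at most $d$ in each stage and obey this rule: if the monomial contains a variable $e_p$ of stage $j+1\ge2$, then it is final in stage $j$.

\begin{claim}\label{cl:psd}
$\Lambda_t(f^2)\ge0$ for all $f\in\mathcal P_t$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:psd}]
This is clear for $t=1$. Let $f\in\mathcal P_{t+1}$. Let $f_0$ consist of the terms of $f$ that are not final in stage $t$, so that $f_0$ is unmarked in stage $t+1$. Obtain $\bar f_0$ from $f_0$ by setting the variables of stage $t+1$ to zero. Obtain $\bar f\in\mathcal P_t$ by integrating $\phi f$ over stage $t+1$ with respect to $\lambda$. By \eqref{eq:phi}, every monomial of $\bar f-\bar f_0$ is final in stage $t$.

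The measure $\Lambda_t'$ annihilates the monomials that are final and of degree at most $D$ in stage $t$. Therefore
$$(\Lambda_t'\otimes\mu)(f^2)=(\Lambda_t'\otimes\mu)(f_0^2)=\Lambda_t'(\bar f_0^{\,2})=\Lambda_t'(\bar f^{\,2}).$$
By \eqref{eq:phi} and Cauchy--Schwarz, $(\nu^{\otimes t}\otimes\lambda)(f^2)\ge\nu^{\otimes t}(\bar f^{\,2})$. Adding the two relations gives $\Lambda_{t+1}(f^2)\ge\Lambda_t(\bar f^{\,2})$, which is nonnegative by induction.
\end{proof}

We now define $G$. Place $d$ stages one after the other, preceded by a source node. Each node $p$ of the very last layer gives a vertex $(p,1)$ with no out-neighbors. Every other node $p$, including the source, has a next layer $p_1,\dots,p_W$ and gives vertices $(p,j)$ for $j\in[W]$. The out-neighbors of $(p,j)$ are $(p_j,1)$ and, if $j<W$, also $(p,j+1)$. The root is $(\text{source},1)$. There are $O(dDW^2)=O(d^6)$ vertices.

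Given a configuration in every stage, call the source and all nodes on paths \emph{active}. The \emph{successor} of an active node is the next node on its path. For the source, and for the end of a path in any stage but the last, the successor is the start of the marked path of the next stage. In the very last layer, put $y_{(p,1)}=a_p$. Elsewhere, put $y_{(p,j)}=1$ exactly when $p$ is active and its successor is $p_l$ with $l\ge j$. Thus $y_{(p,j)}$ equals
$$\sum_{l\ge j}e_{p_l},\qquad\sum_{l\ge j}a_{pp_l},\qquad\text{or}\qquad a_p\sum_{l\ge j}e_{p_l},$$
according to whether $p$ is the source, is inside a stage, or is at the end of a stage. So a polynomial of degree at most $d$ in $y$ becomes an element of $\mathcal P_d$.

Since $\Lambda_d(1)=\sum_{j=0}^d\nu(1)^j\ge1$, we can define $\pE[f]=\Lambda_d(f(y))/\Lambda_d(1)$. The first two properties follow from this definition and Claim~\ref{cl:psd}. By construction, the only nonzero terms of \eqref{eq:viol} come from the very last layer, so $\viol(y)=\sum_pa_p$ over that layer. This sum is annihilated by $\Lambda'_d$. Hence $\pE[\viol]\le W\nu(1)^d\le32d^2\,2^{-d}$.
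\end{proof}

\section{A Separated Family of Faces}\label{sec:construction}

In this section, we construct the family $\F$. The coordinates are divided into blocks, and the blocks into groups. A face fixes one block of each group completely. In each of the other blocks, it asserts that a selected copy of the system of Section~\ref{sec:sos} has no violations. Which copies are selected is determined by the positions of the completely fixed blocks, and this is what makes the family separated. The selection device goes back to Raz and McKenzie \cite{RM}, and the self-reference resembles the cheat sheets of \cite{ABK}. As in \cite{PP}, we obtain bounded independence from Reed--Solomon codes.

Let $k$ be a large integer. Let $G$ be the graph of Theorem~\ref{thm:sos} for $d=2k$, and let $m=|V|=O(k^6)$. Put $s=22k$, let $b$ be the least power of two with $b\ge2^{20}s^3$, and put $q=b^{11}$ and $M=sb$. Then $q=\Theta(k^{33})$ and $Mm=O(k^{10})$, so for large $k$,
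\begin{equation}\label{eq:params}
\frac{16\,s\sqrt M}{b}\le\frac1{64},\qquad\frac{16\,(2Mm)^{3/2}}{\sqrt q}\le\frac1{64},\qquad q\ge2k+Mm.
\end{equation}

\subsection{One Block}

A \emph{table} is an array $Y\in\{0,1\}^{V\times\Fq}$. A \emph{selection} $\alpha\in\Fq^V$ extracts from it the vector $Y[\alpha]=(Y_{v,\alpha_v})_{v\in V}$. A \emph{test} consists of one of the $m+1$ terms of \eqref{eq:viol}, together with an element of $\Fq$ for each of the at most three variables of that term. Its value on $Y$ is the value of the term on the chosen entries.

The \emph{encoding} $\enc(Y)$ is the $0/1$ vector that lists $Y$ twice and then lists the values of all tests. It has length $O(mq^3)$, and two different encodings differ in at least two coordinates. Let $T(\alpha)$ be the set of the $m+1$ tests that agree with $\alpha$. Then
\begin{equation}\label{eq:tests}
\sum_{\tau\in T(\alpha)}\enc(Y)_\tau=\viol(Y[\alpha])\ge1.
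\end{equation}

\begin{lemma}\label{lem:propagate}
There is a circuit $C_0$ of size $O(mq^3)$ that accepts no encoding, and that accepts the face $\{x:x_\tau=0\ \forall\tau\in T(\alpha)\}$ for every selection $\alpha$.
\end{lemma}
\begin{proof}
Write $(0,a)$ for the tests of the term $1-y_o$. Write $(v,a,a')$, with $a\in\Fq$ and $a'\in\Fq^{N(v)}$, for the tests of the term of $v$. In reverse topological order, define
$$g_{v,a}=\bigvee_{a'}\Big(\neg x_{(v,a,a')}\wedge\bigwedge_{v'\in N(v)}g_{v',a'_{v'}}\Big),\qquad C_0=\bigvee_a\big(g_{o,a}\wedge\neg x_{(0,a)}\big).$$
On $\enc(Y)$, induction shows that $g_{v,a}=1$ implies $Y_{v,a}=0$. Since $x_{(0,a)}=1-Y_{o,a}$, the output is $0$. On the face of $\alpha$, induction shows that $g_{v,\alpha_v}=1$ for every $v$, so the output is $1$.
\end{proof}

\subsection{The Faces}

We take $M=sb$ blocks of coordinates, each of the length of an encoding. They are indexed by the pairs $i=(t,\beta)$ with $t\in[s]$ and $\beta\in\{0,\dots,b-1\}$, where $t$ is the \emph{group} of the block. The total number of coordinates is $n_k=O(Mmq^3)=O(k^{109})$.

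For $z\in\{0,\dots,b-1\}^s$, let $K(z)=\{(t,z_t):t\in[s]\}$. Fix $2k+Mm$ distinct points of $\Fq$, named $\xi_1,\dots,\xi_{2k}$ and $\xi_{i,v}$ for blocks $i$ and $v\in V$. Identify $\Fq$ with the strings of $11$ digits in base $b$, and read $z$ as a list of $2k$ field elements. Let $f_z$ be the polynomial of degree less than $2k$ that takes these values at $\xi_1,\dots,\xi_{2k}$. Define the selection $\alpha^i(z)$ by $\alpha_v^i(z)=f_z(\xi_{i,v})$.

\begin{definition}
For $z$ as above and a tuple $u=(u_i)_i$ of $M$ tables, the face $F(z,u)$ is defined as follows.
\begin{itemize}
\item For $i\in K(z)$, block $i$ is fixed to $\enc(u_i)$.
\item For $i\notin K(z)$, the coordinates $T(\alpha^i(z))$ of block $i$ are fixed to $0$, and its other coordinates are free.
\end{itemize}
We let $\F_k$ be the set of all these faces.
\end{definition}

\begin{theorem}\label{thm:family}
The construction has the following properties.
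\begin{enumerate}
\item $\F_k$ is separated.
\item $\F_k$ is recognized by a circuit that can be constructed in time polynomial in $k$.
\item If $z$ is uniformly random, then any at most $2k$ of the random variables $z_t$ and $\alpha^i_v(z)$ are independent and uniform.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider two different faces $F(z,u)$ and $F(z',u')$. If $z=z'$, they fix some block to different encodings, which disagree in at least two coordinates. Otherwise $z_t\ne z_t'$ for some $t$. In block $i=(t,z_t)$, the first face fixes an encoding and the second fixes $T(\alpha^i(z'))$ to $0$. By \eqref{eq:tests}, they disagree in a coordinate of this block. By symmetry, they also disagree in block $(t,z'_t)$. This proves property 1.

For property 2, let $C_1$ be a polynomial-size circuit that decides whether a $0/1$ block is an encoding. Define
$$g_{t,\beta}=C_1(\text{block }(t,\beta))\wedge\bigwedge_{\beta'\ne\beta}C_0(\text{block }(t,\beta')).$$
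For a block $i$ and a test $\tau$, let $\psi_{i,\tau}(z)$ be $0$ if $i\notin K(z)$ and $\tau\in T(\alpha^i(z))$, and $1$ otherwise. This function has a polynomial-size circuit whose inputs are the literals of the bits of $z$. Replace each literal of a bit of $z_t$ by the OR of the $g_{t,\beta}$ over all $\beta$ that satisfy the literal, and call the resulting circuit $\Psi_{i,\tau}$. Let
$$C=\bigwedge_t\bigvee_\beta g_{t,\beta}\ \wedge\ \bigwedge_{i,\tau}\big(\Psi_{i,\tau}\vee\neg x_{i,\tau}\big).$$

Evaluate $C$ on $F(z,u)$. The blocks in $K(z)$ are completely fixed to encodings, so $C_1$ accepts them. By Lemma~\ref{lem:propagate}, $C_0$ accepts the other blocks. Thus $g_{t,z_t}=1$ for all $t$. By monotonicity, $\Psi_{i,\tau}=1$ whenever $\psi_{i,\tau}(z)=1$. In the remaining cases, $\neg x_{i,\tau}$ is true on the face. So $C$ accepts $F(z,u)$.

Conversely, suppose that $C$ accepts a $0/1$ point $x$. Since $C_0$ accepts no encoding, for each $t$ exactly one $g_{t,\beta}$ equals $1$. Let $z_t$ be this $\beta$. Each block $i\in K(z)$ of $x$ is then the encoding of some table $u_i$, and $\Psi_{i,\tau}=\psi_{i,\tau}(z)$ for all $i,\tau$. Hence $x\in F(z,u)$.

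Finally, a uniform $z$ gives a uniform polynomial $f_z$ of degree less than $2k$. Its values at any $2k$ points are independent and uniform, and so are the digits of these values. This proves property 3.
\end{proof}

\section{Limits of Extended Formulations}\label{sec:main}

In this section, we prove our main result.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that, for every sufficiently large $n$, there is a polytope $P\subseteq[0,1]^n$ with the following properties.
\begin{enumerate}
\item $P$ has a compact extended formulation, which can be constructed in time polynomial in $n$.
\item For every $c\in\R^n$, every run of the BB algorithm solves $\max\{cx:x\in P\cap\{0,1\}^n\}$ with at most $2n+1$ nodes.
\item If a convex set $Q\supseteq P_I$ has a semidefinite formulation of size at most $2^{n^\delta}$, then for some face $F$ of the cube,
$$\min_{x\in P_I}\Delta_F(x)=1\qquad\text{and}\qquad\inf_{x\in Q}\Delta_F(x)\le2^{-n^\delta}.$$
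In particular, every linear or semidefinite formulation of $P_I$ has size greater than $2^{n^\delta}$.
\end{enumerate}
\end{theorem}

The first two properties will follow from Sections~\ref{sec:faces} and~\ref{sec:construction}. The third comes from the next lemma.

\begin{lemma}\label{lem:lower}
If a convex set $Q\supseteq P^1(\F_k)$ has a semidefinite formulation of size less than $r$, then
$$\kappa:=\min_{F\in\F_k}\inf_{x\in Q}\Delta_F(x)\le\big(128k^2M+n_k\,r^{3/2}\big)\,4^{-k}.$$
\end{lemma}

\begin{proof}
We may assume that $\kappa>0$. For a tuple $Y=(Y_i)_i$ of $M$ tables, let $x(Y)$ be the point whose $i$-th block is $\enc(Y_i)$. By \eqref{eq:tests},
\begin{equation}\label{eq:dist}
\Delta_{F(z,u)}(x(Y))=\sum_{i\in K(z)}\|\enc(Y_i)-\enc(u_i)\|_1+\sum_{i\notin K(z)}\viol\big(Y_i[\alpha^i(z)]\big).
\end{equation}
This is at least $1$, so $x(Y)\in Q$. Lemma~\ref{lem:factor} gives $A_F,B(Y)\in\PSD^r$ with
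$$\Delta_F(x(Y))-\kappa=\tr(A_FB(Y)),\qquad\tr A_F\le n_k,\qquad\|B(Y)\|\le\tr B(Y)\le r.$$
Apply Lemma~\ref{lem:roots} to $B$, with the $M$ tables as blocks. The resulting matrices $U_\rho$ depend on $u$, but not on $z$.

Call a condition \emph{$z$-admissible} if all its stars are in blocks of $K(z)$, and all its assignments are to entries $(v,\alpha_v^i(z))$ of tables $Y_i$ with $i\notin K(z)$. Its \emph{type} is $(j_1,j_2)$ if it has $j_1$ stars and $j_2$ assignments. Let $Z_{j_1,j_2}$ be the sum of $\|U_\rho\|$ over the $z$-admissible conditions of this type, and put
$$Z_{\rm high}=\sum_{k<j_1+j_2\le2k}Z_{j_1,j_2},\qquad Z_{\rm all}=\sum_{j_1+j_2\le2k}Z_{j_1,j_2}.$$
We first bound $\kappa$ in terms of these quantities, and then bound them on average.

\begin{claim}\label{cl:trunc}
For all $z$ and $u$, we have $\kappa\le128k^2M\,4^{-k}+2n_kZ_{\rm high}Z_{\rm all}$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:trunc}]
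Let $F=F(z,u)$ and write $\langle U,U'\rangle=\tr(U^\top A_FU')$. Then $|\langle U,U'\rangle|\le n_k\|U\|\|U'\|$. For $y\in\{0,1\}^V$, let $\omega(y)$ be the condition that has a star in each block of $K(z)$, and that assigns $y_v$ to the entry $(v,\alpha^i_v(z))$ of $Y_i$ for all $v\in V$ and $i\notin K(z)$. For $\sigma\subseteq\omega(y)$, equation \eqref{eq:root} gives
\begin{equation}\label{eq:expand}
\E\big[\Delta_F(x(Y))-\kappa\mid\sigma\big]=\sum_{\rho,\rho'\subseteq\sigma}\langle U_\rho,U_{\rho'}\rangle.
\end{equation}

View both sides as multilinear polynomials in the indicator vector of $\sigma\subseteq\omega(y)$. The left side has degree at most $3$. Indeed, in \eqref{eq:dist}, the conditional expectation of a term of the first sum depends only on whether one star is present. That of a term of $\viol$ depends only on at most three assignments. On the right side, the coefficient of the monomial indexed by $\tau$ is $\sum_{\rho\cup\rho'=\tau}\langle U_\rho,U_{\rho'}\rangle$. This coefficient therefore vanishes when $|\tau|>2k$, and we can drop all pairs with $|\rho\cup\rho'|>2k$ from \eqref{eq:expand}.

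Now take $\sigma=\omega(y)$. By \eqref{eq:dist}, the left side is $(M-s)\viol(y)-\kappa$. For a $z$-admissible $\rho$, let $\chi_\rho(y)$ be the indicator of $\rho\subseteq\omega(y)$. It is a product of at most $|\rho|$ factors $y_v$ or $1-y_v$. We have shown that, for all $y\in\{0,1\}^V$,
\begin{equation}\label{eq:identity}
(M-s)\viol(y)-\kappa=\sum_{\substack{\rho,\rho'\ z\text{-admissible}\\|\rho\cup\rho'|\le2k}}\chi_\rho(y)\chi_{\rho'}(y)\,\langle U_\rho,U_{\rho'}\rangle.
\end{equation}

Apply the functional $\pE$ of Theorem~\ref{thm:sos}, recalling that $d=2k$. The left side becomes at most $128k^2M\,4^{-k}-\kappa$. On the right, the pairs with $|\rho|,|\rho'|\le k$ add up to
$$\Big\|A_F^{1/2}\sum_{\rho\ z\text{-admissible},\ |\rho|\le k}\chi_\rho(y)U_\rho\Big\|^2.$$
This is a sum of squares of polynomials of degree at most $k$, so its contribution is nonnegative. In every other pair, one of $|\rho|,|\rho'|$ exceeds $k$. The function $\chi=\chi_\rho\chi_{\rho'}$ is $0/1$-valued of degree at most $2k$. Since $\chi$ and $1-\chi$ equal their own squares, $0\le\pE[\chi]\le1$. So these pairs contribute at least $-2n_kZ_{\rm high}Z_{\rm all}$.
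\end{proof}

\begin{claim}\label{cl:decay}
If $z$ and $u$ are independent and uniform, and $j_1+j_2\le2k$, then $\E[Z_{j_1,j_2}^2]\le r^{3/2}\,64^{-(j_1+j_2)}$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:decay}]
In this proof, sums are over all conditions $\rho$ of type $(j_1,j_2)$. There are at most $M^{j_1}(2Mmq)^{j_2}$ of them, so the matrix $\Gamma=\sum_\rho U_\rho^\top U_\rho$ has rank at most $rM^{j_1}(2Mmq)^{j_2}$. The matrix $16^{-(j_1+j_2)}\Gamma$ is dominated in the semidefinite order by the one in \eqref{eq:potential}, so $\E_u\|\Gamma\|\le16^{j_1+j_2}r$. Since $\tr\Gamma\le\sqrt{\operatorname{rank}\Gamma}\,\|\Gamma\|$, we obtain
$$\E_u\sum_\rho\|U_\rho\|^2\le r^{3/2}\big(16\sqrt M\big)^{j_1}\big(16\sqrt{2Mmq}\big)^{j_2}.$$

If $\rho$ is admissible for some $z$, then its stars lie in distinct groups, and its assignments concern distinct pairs $(i,v)$. Being $z$-admissible then prescribes $j_1$ of the digits $z_t$ and $j_2$ of the values $\alpha^i_v(z)$. By Theorem~\ref{thm:family}, this has probability at most $b^{-j_1}q^{-j_2}$. Also, for each $z$, at most $s^{j_1}(2Mm)^{j_2}$ conditions of this type are admissible. Since $U_\rho$ does not depend on $z$, Cauchy--Schwarz gives
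$$\E[Z_{j_1,j_2}^2]\le\Big(\frac sb\Big)^{j_1}\Big(\frac{2Mm}q\Big)^{j_2}\,\E_u\sum_\rho\|U_\rho\|^2\le r^{3/2}\Big(\frac{16s\sqrt M}b\Big)^{j_1}\Big(\frac{16(2Mm)^{3/2}}{\sqrt q}\Big)^{j_2}.$$
The claim follows from \eqref{eq:params}.
\end{proof}

There are $j+1\le2^j$ types with $j_1+j_2=j$. By Claim~\ref{cl:decay} and the triangle inequality in $L^2$,
$$\E[Z_{\rm high}^2]^{1/2}\le r^{3/4}\sum_{j>k}4^{-j}=\tfrac13r^{3/4}4^{-k},\qquad\E[Z_{\rm all}^2]^{1/2}\le\tfrac43r^{3/4}.$$
Hence $\E[Z_{\rm high}Z_{\rm all}]\le\frac49r^{3/2}4^{-k}$. Averaging Claim~\ref{cl:trunc} over $z$ and $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=1/111$ and $k=\lfloor n^{1/110}\rfloor$. For large $n$ we have $n_k\le n$. Obtain $\F$ from $\F_k$ by adding $n-n_k$ free coordinates to every face. By Theorem~\ref{thm:family}, $\F$ is separated and is recognized by a circuit with polynomially many gates, say $S$. Let $P=P^\epsilon(\F)$ with $\epsilon=2^{-S}$. Properties 1 and 2 follow from Theorems~\ref{thm:compact} and~\ref{thm:bb}.

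By Lemma~\ref{lem:vertices}, $P_I=P^1(\F)$, and every $\Delta_F$ with $F\in\F$ has minimum $1$ over $P_I$. Given $Q$ as in property 3, apply Lemma~\ref{lem:lower} with $r=2^k>2^{n^\delta}$ to the projection of $Q$ onto the first $n_k$ coordinates. For large $n$, we obtain a face $F\in\F$ with
$$\inf_{x\in Q}\Delta_F(x)\le128k^2M\,4^{-k}+n_k2^{-k/2}\le2^{-k/3}\le2^{-n^\delta}.\qedhere$$
\end{proof}

Cornu\'ejols and Dubey also study the intersection of $\T(P)$ over all trees with a given number of leaves. For trees of height $k$, the analogous intersection contains the $k$-th lift-and-project relaxation. The following corollary shows that no relaxation can play this role for trees of linear size, even when the original system is a short list of clauses.

\begin{cor}\label{cor:closure}
For infinitely many $N$ there is a polytope $R\subseteq[0,1]^N$, defined by $O(N)$ inequalities with at most three variables each, such that every convex set $Q$ with
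$$R_I\ \subseteq\ Q\ \subseteq\bigcap_{\T\text{ with at most }N+1\text{ leaves}}\T(R)$$
requires semidefinite formulations of size $2^{N^{\Omega(1)}}$.
\end{cor}
\begin{proof}
Let $P$ be the polytope constructed for Theorem~\ref{thm:main}, and let $R$ be the corresponding polytope \eqref{eq:R}, so that $N=n+S$ is polynomial in $n$. The proof of Theorem~\ref{thm:compact} shows that $R$ projects into $P$ and that $R_I$ projects onto $P_I$. For each $c\in\R^n$, the BB algorithm on $P$ produces a tree $\T$ with at most $n+1$ leaves such that $cx\le\max_{P_I}cx$ is valid for $\T(P)$. This inequality is then valid for $\T(R)$. Hence $Q$ projects onto $P_I$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Rounding $\Delta_F(x)\ge\epsilon$ gives $\Delta_F(x)\ge1$. So $P_I$ is the first Chv\'atal closure of $P$, and by the proof of Lemma~\ref{lem:vertices}, a single cut closes the gap for any given objective. Theorem~\ref{thm:main} says that no small linear or semidefinite system implies all of these cuts at once.
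\end{remark}

\begin{remark}
There is a reason for forbidding faces rather than vertices. If a separated family consists of vertices and its feasible points are described by a Boolean formula of size $S$, then the construction of \cite{FHW} gives an extended formulation of the integer hull of size $O(nS)$. A version of Theorem~\ref{thm:main} with forbidden vertices would therefore give a superpolynomial formula lower bound for a polynomial-time function.
\end{remark}

\begin{remark}
We have not tried to optimize $\delta$. The right-hand side $\epsilon$ is exponentially small, and property 3 forces this, because $P$ is itself a compact relaxation. We do not know whether the lower bound for exact formulations persists with $\epsilon=\frac12$. Also, the objectives in Theorem~\ref{thm:main} range over the variables of $P$, and do not involve the continuous auxiliary variables of its formulation. We do not know whether the theorem holds for a polytope with polynomially many facets in its own space.
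\end{remark}

\end{document}
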